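# The limits of state evolution in locating the clustering threshold of a high-dimensional Gaussian mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study centered mixtures of finitely many spherical Gaussians, with known but arbitrary weights and geometry, when the number of points is proportional to the dimension. For equidistant clusters of equal weight, Lesieur et al. located the information-theoretic threshold $\rho_{\rm IT}$ by running state evolution from two initializations. We determine how far this method extends. With an odd number $r$ of clusters of unequal weights, it can overestimate $\rho_{\rm IT}$ by a factor arbitrarily close to $2^{(r-3)/4}$. If the signal-to-noise ratio may be changed between runs to convergence, the worst-case factor is exactly $\sqrt2$. This rests on a sharp lower bound for the spinodal threshold, $\rho_{\rm sp}\ge\rho_{\rm IT}/\sqrt2$. Spatial coupling with window $w\ge4$ reduces the factor to $1+4/w$, uniformly over these mixtures, and the order $1/w$ is optimal. Consequently $\rho_{\rm IT}$ can be computed to relative accuracy $\varepsilon$ in randomized time polynomial in $1/\varepsilon$ and in the inverse of the smallest weight.

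---

Lesieur, De Bacco, Banks, Krzakala, Moore and Zdeborová [1] derived the phase diagram for clustering $m=\alpha n$ points in $n$ dimensions into $r$ equidistant clusters of equal weight. They predicted a hard phase exactly when $r>4+2\sqrt\alpha$. To locate it, they reduced state evolution to one scalar equation, iterated it from an uninformative and an informative initialization, and compared the two free energies.

For other weights or geometries there is no scalar reduction. The free energy is a nonconcave function of up to $r(r-1)/2$ variables, and it can have many local maxima. This raises three questions. (i) How wrong can the comparison of two fixed points be? (ii) How much does the informative fixed point always reveal about the threshold? (iii) Can the criterion $r>4+2\sqrt\alpha$ be replaced by an efficient test for general mixtures?

We answer the first by an example, the second by a sharp inequality, and the third by an algorithm. The algorithm takes the parameters of the mixture as input. It locates the hard phase, but does not cluster data inside it.

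## I. Model and setting

A *mixture* consists of weights $p_1,\dots,p_r>0$ summing to one and vectors $\mu_1,\dots,\mu_r\in\mathbb R^d$ with
$$\sum_kp_k\mu_k=0,\qquad C:=\sum_kp_k\mu_k\mu_k^\top\succ0 .$$
We observe $m=\alpha n$ points
$$x_j=\sqrt{\rho/n}\;V\mu_{t_j}+U_j .$$
The labels $t_j$ are independent with law $p$. The matrix $V\in\mathbb R^{n\times d}$ and the vectors $U_j\in\mathbb R^n$ have independent standard Gaussian entries. We let $n\to\infty$ with everything else fixed.

After removal of its common mean, the model of [1] is the case $p_k=1/r$, $\mu_k=e_k-\mathbf 1/r\in\mathbf 1^\perp$. Principal component analysis correlates with the signal above $\rho_c=1/(\sqrt\alpha\,\|C\|)$ [4]. Throughout, $\|\cdot\|$ is the operator norm, $\preceq$ is the semidefinite order, and $\langle A,B\rangle=\operatorname{tr}AB$.

**State evolution.** For $\Gamma\succeq0$ let $y=\Gamma^{1/2}\mu+z$, where $\mu=\mu_k$ with probability $p_k$ and $z\sim\mathcal N(0,I_d)$. Put
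$$\Lambda_k=e^{\mu_k^\top\Gamma^{1/2}y-\mu_k^\top\Gamma\mu_k/2},\qquad \hat\mu=\mathbb E[\mu\mid y],$$
$$\mathcal M(\Gamma)=\mathbb E\,\hat\mu\hat\mu^\top,\qquad g(\Gamma)=2\,\mathbb E\log\sum_kp_k\Lambda_k .$$
We use the following standard facts [2], [3]. The function $g$ is convex, $g(0)=0$, and $\nabla g=\mathcal M$. The map $\mathcal M$ is continuous and nondecreasing for $\preceq$, with $0=\mathcal M(0)\preceq\mathcal M(\Gamma)\preceq C$. In particular $g\ge0$.

With $h(x)=x-\log(1+x)$, define for $M\succeq0$
$$f_\rho(M)=\frac1\alpha\operatorname{tr}h(\alpha\rho M),\qquad \mathcal G_\rho(M)=\nabla f_\rho(M)=\alpha\rho^2M(I+\alpha\rho M)^{-1}.$$
The function $f_\rho$ is strictly convex, and $\mathcal G_\rho(M)$ is nondecreasing in both $M$ and $\rho$. State evolution (SE) is the iteration
$$M\leftarrow\mathcal M(\mathcal G_\rho(M)).$$

**Free energy.** We choose the sign so that larger is better:
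$$g^*(M)=\sup_{\Gamma\succeq0}\{\langle M,\Gamma\rangle-g(\Gamma)\},\qquad\Phi_\rho=f_\rho-g^*,\qquad\phi(\rho)=\max_{0\preceq M\preceq C}\Phi_\rho(M).$$
Here $\Phi_\rho$ is upper semicontinuous, $\Phi_\rho(0)=0$, and $\phi$ is convex and nondecreasing.

Miolane [2, Theorem 2 and Proposition 3] proved that the mutual information between signal and data, divided by $n$, tends to $\frac\alpha2(\rho\operatorname{tr}C-\phi(\rho))$. He also proved that, for almost every $\rho$, the minimum mean squared error per entry of the matrix $(V\mu_{t_j})_{j\le m}$ tends to
$$\operatorname{mmse}(\rho)=\operatorname{tr}C-\phi'(\rho).$$
We take $\phi'$ to be the right derivative. Estimation better than chance therefore begins at
$$\rho_{\rm IT}=\sup\{\rho:\phi(\rho)=0\}\le\rho_c .$$
The interval $(\rho_{\rm IT},\rho_c)$ is the *hard phase*.

**Thresholds visible to SE.** To *relax at $\rho$* means to iterate SE until convergence. The iterates are monotone, and so converge, if we start from $C$ or from a fixed point for another value of $\rho$. We define three thresholds.

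- The *spinodal* $\rho_{\rm sp}$ is the infimum of those $\rho$ at which SE has a nonzero fixed point.
- The *two-point threshold* $\rho_{\rm two}$ is the infimum of those $\rho$ at which relaxing from $C$ gives a fixed point with $\Phi_\rho>0$. Below $\rho_c$ this is the comparison made in [1].
- The *hysteresis threshold* $\rho_{\rm hys}$ is defined in the same way, except that one may relax successively at any finite sequence $\rho_1,\dots,\rho_k=\rho$.

Clearly $\rho_{\rm IT}\le\rho_{\rm hys}\le\rho_{\rm two}$.

## II. Relation to previous works

The formula for $\phi$ was predicted in [1] for equidistant clusters and proved in general in [2]. Similar matrix formulas describe community detection [7] and mixtures with a diverging aspect ratio [8]. They reduce to scalar problems for certain symmetric priors, see for example [18]. In general, exhaustive search takes time exponential in $d^2$, and we know of no earlier polynomial-time method with a guarantee. Moment methods bound the threshold of the equidistant model [5], and [6] gives low-degree evidence that the hard phase is computationally hard.

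The ratio $\rho_{\rm IT}/\rho_{\rm sp}$ tends to $\sqrt2$ in the large-$r$ calculation of [1]. The corresponding ratio also appears for very sparse rank-one priors [9]. Theorem 1 shows that these limits are extremal. Our examples use the step-like response of a very sparse scalar channel, a known phenomenon [9], [10].

Threshold saturation by spatial coupling was proved for codes by Kudekar, Richardson and Urbanke [11], and was used for rank-one matrix estimation in [12]. The closest work to Section IV is that of Yedla, Jian, Nguyen and Pfister. They prove saturation for vector recursions that are monotone in each coordinate, with a window that depends on smoothness constants and an energy gap [13]. For scalar recursions they bracket the coupled limit between optimizers of the potential [14]. See also [15].

The coupled potential, the shift argument and the comparison of boundary conditions all come from these papers. Our addition is a finite-time estimate for the semidefinite order whose error is proportional to the size of the current iterate. It involves no dimension, smoothness constant or energy gap, which is what makes the bounds uniform.

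For the coordinatewise order, monotone gradients correspond to supermodularity. Efficient optimization and ordered optimizers are then classical [16], [17]. Those arguments use lattice operations, which the semidefinite order lacks.

## III. Summary of main results

All statements hold for every $\alpha>0$. The first limits how far the informative fixed point can persist into the impossible phase.

**Theorem 1 (lower bound on the spinodal).** *For every mixture,*
$$\rho_{\rm sp}\le\rho_{\rm IT}\le\rho_{\rm hys}\le\sqrt2\,\rho_{\rm sp}.$$
*The ratio $\rho_{\rm IT}/\rho_{\rm sp}$ can be arbitrarily close to $\sqrt2$ with three collinear clusters.*

The next theorem gives the limits of uncoupled SE. Its examples have very unequal weights, so they do not contradict the analysis in [1].

**Theorem 2 (examples).** *Let $\varepsilon>0$.*

*(a) For every $d\ge1$ there is a mixture of $2d+1$ clusters with*
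$$\min(\rho_{\rm two},\rho_c)\ge(2^{(d-1)/2}-\varepsilon)\,\rho_{\rm IT}.$$

*(b) There is a mixture with $d=2$ and $\min(\rho_{\rm hys},\rho_c)\ge(\sqrt2-\varepsilon)\,\rho_{\rm IT}$.*

Thus the supremum of $\rho_{\rm hys}/\rho_{\rm IT}$ is exactly $\sqrt2$. Algorithm 1, in Section IV, passes this barrier. It couples $w^2$ copies of SE, with an informative initialization and an uninformative boundary. Let $Q_t$ be its output after $t$ sweeps, and measure the size of a matrix by
$$R_\rho(M)=\langle M,\mathcal G_\rho(M)\rangle .$$

**Theorem 3 (uniform saturation).** *Let $w\ge4$. Parts (a) and (b) hold for every mixture.*

*(a) If $\rho\le\rho_{\rm IT}/(1+4/w)$, then $R_\rho(Q_{t+2w^2})\le\frac12R_\rho(Q_t)$ for all $t$. If $\rho>(1+4/w)\rho_{\rm IT}$, then $Q_t\not\to0$.*

*(b) If $0<\varepsilon<1$ and $w\ge2/\varepsilon^2$, then for every $\rho>0$ the number $E=\operatorname{tr}C-R_\rho(Q_{2w^2})/\rho$ satisfies*
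$$\operatorname{mmse}((1+\varepsilon)\rho)-\varepsilon\operatorname{tr}C\;\le\;E\;\le\;\operatorname{mmse}((1-\varepsilon)\rho)+\varepsilon\operatorname{tr}C .$$

*(c) There are three-cluster mixtures for which $Q_t\not\to0$ while $\rho_{\rm IT}/\rho$ is arbitrarily close to $\sqrt{1+1/w}$.*

Part (b) uses $2w^4$ evaluations of $\mathcal M$, whatever the number of clusters. Part (c) shows that the order $1/w$ in (a) cannot be improved.

**Theorem 4 (computing the threshold).** *Given a mixture, $\alpha$ and $\varepsilon\in(0,1)$, a randomized algorithm finds $\rho_{\rm IT}$ within a factor $1+\varepsilon$, with probability at least $2/3$. Its running time is polynomial in $1/\varepsilon$ and $1/\min_kp_k$.*

Here real arithmetic, exponentials, Gaussian draws and $d\times d$ eigendecompositions count as elementary operations. For equal weights and any geometry, one can thus distinguish $\rho_{\rm IT}=\rho_c$ from $\rho_{\rm IT}\le(1-\varepsilon)\rho_c$ in time polynomial in $r$ and $1/\varepsilon$.

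The same method describes the optimizers.

**Theorem 5 (order and symmetry).** *For every mixture, $\Phi_\rho$ has a largest maximizer in the semidefinite order. It is nondecreasing in $\rho$ and invariant under the orthogonal symmetries of the mixture. For all but countably many $\rho$ it is the only maximizer.*

In particular, the symmetric form of the order parameter used in [1] attains the global optimum.

## IV. Coupled state evolution

We first record two consequences of convexity. If $M=\mathcal M(\Gamma)$, then for every $M'\succeq0$,
$$g^*(M)=\langle M,\Gamma\rangle-g(\Gamma),\qquad g^*(M)-g^*(M')\le\langle\Gamma,M-M'\rangle.\tag{1}$$
Since $f_{k\rho}(M)=f_\rho(kM)$, we also have
$$f_{k\rho}(M)\ge f_\rho(M)+(k-1)R_\rho(M)\qquad(k\ge0).\tag{2}$$
Taking $k=0$ gives $f_\rho\le R_\rho$, and hence $f_{k\rho}\ge kf_\rho$ for $k\ge1$.

Explicitly, $R_\rho(M)=\alpha^{-1}\sum_xx^2/(1+x)$, where $x$ runs over the eigenvalues of $\alpha\rho M$. So $R_\rho$ is strictly increasing for $\preceq$, and $R_\rho(C)\le\rho\operatorname{tr}C$.

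In this section we allow $f(M)=f_\rho(M)+\langle H,M\rangle$ with $H\succeq0$, and write $\mathcal G=\nabla f$, $\Phi=f-g^*$ and $R(M)=\langle M,\mathcal G(M)\rangle$. Only Theorem 5 needs $H\ne0$.

> **Algorithm 1.** Let $L=w^2$. Keep matrices $M_i$, $i\in\mathbb Z$, with boundary conditions $M_i=0$ for $i\le0$ and $M_i=M_L$ for $i>L$. Start from $M_1=\dots=M_L=C$. One sweep computes
> $$\bar M_j=\frac1w\sum_{k=0}^{w-1}M_{j+k},\qquad\Gamma_j=\mathcal G(\bar M_j),\qquad\tilde\Gamma_i=\frac1w\sum_{k=0}^{w-1}\Gamma_{i-k},$$
> and then sets $M_i\leftarrow\mathcal M(\tilde\Gamma_i)$ for $1\le i\le L$. The output after $t$ sweeps is $Q_t=M_L^t$.

The two averages are adjoint. For a finitely supported sequence $D$,
$$\sum_i\langle\tilde\Gamma_i,D_i\rangle=\sum_j\langle\Gamma_j,\bar D_j\rangle.\tag{3}$$

For the analysis we also consider chains whose left boundary value $B_0$ is a fixed point of SE rather than $0$. In both cases, induction gives
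$$M_i^{t+1}\preceq M_i^t,\qquad B_0\preceq M_i^t\preceq M_{i+1}^t\preceq Q_t.\tag{4}$$
Increasing $B_0$ or $\mathcal G$ increases every iterate.

The first lemma says that the chain stays above a nearly optimal matrix.

**Lemma 1.** *There is a profile $P_1,\dots,P_L$, fixed by the sweep with zero boundary values on both sides, such that $P_i\preceq Q_t$ for all $i,t$, and*
$$\max_i\Phi(P_i)\ge\Phi(M)-f(M)/w\qquad\text{for all }0\preceq M\preceq C .$$

*Proof.* For profiles with $0\preceq P_i\preceq C$, extended by zero outside $\{1,\dots,L\}$, let
$$\mathcal U(P)=\sum_jf(\bar P_j)-\sum_{i=1}^Lg^*(P_i).$$
Let $P^+$ be the result of one sweep with zero boundary values. Convexity of $f$, then (3), then (1) give
$$\sum_j\big[f(\bar P_j^+)-f(\bar P_j)\big]\ge\sum_i\langle\tilde\Gamma_i,P_i^+-P_i\rangle\ge\sum_i\big[g^*(P_i^+)-g^*(P_i)\big].$$
So $\mathcal U(P^+)\ge\mathcal U(P)$. By strict convexity, equality forces $\bar P^+=\bar P$, and hence $P^+=P$.

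Take $P$ to maximize $\mathcal U$, which is upper semicontinuous on a compact set. Then $P$ is fixed by the sweep. By induction on $t$ we have $P_i\preceq M_i^t\preceq Q_t$.

Jensen's inequality and $f(0)=0$ give $\mathcal U(P)\le\sum_i\Phi(P_i)$. Comparing $P$ with the constant profile $M$, and using $f\ge0$, gives
$$\mathcal U(P)\ge(L-w)f(M)-Lg^*(M).$$
Dividing by $L=w^2$ finishes the proof. ∎

With $w=1$, this proof shows that ordinary SE never decreases $\Phi$, and that every maximizer of $\Phi$ is a fixed point of SE.

The second lemma says that the far end of the chain cannot remain much worse than its boundary.

**Lemma 2.** *For the chain with left boundary $B_0$ and for every $t_0$, there is a time $t$ with $t_0<t\le t_0+2L$ and*
$$\Phi(Q_t)\ge\Phi(B_0)-\frac2wR(Q_{t_0}).$$

*Proof.* Put $K=Q_{t_0}$. Consider one sweep $M\to M^+$ after time $t_0$, and let $\Gamma^+_j=\mathcal G(\bar M^+_j)$. The differences $D_i=M_i^+-M_{i-1}^+$ vanish outside $1\le i\le L$. Their averages
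$$\bar D_j=\bar M_j^+-\bar M_{j-1}^+=\frac1w\big(M^+_{j+w-1}-M^+_{j-1}\big)$$
vanish outside $2-w\le j\le L$, and satisfy $0\preceq\bar D_j\preceq K/w$. Sums over $j$ below run over this range, which has at most $2L$ elements.

By (1) and (3),
$$g^*(M_L^+)-g^*(B_0)\le\sum_i\langle\tilde\Gamma_i,D_i\rangle=\sum_j\langle\Gamma_j,\bar D_j\rangle .$$
By convexity of $f$,
$$f(M_L^+)-f(B_0)\ge\sum_j\langle\Gamma^+_{j-1},\bar D_j\rangle .$$
By (4) we have $\Gamma_j\succeq\Gamma_j^+\succeq\Gamma_{j-1}^+$. Subtracting the two bounds therefore gives
$$w\big[\Phi(B_0)-\Phi(M_L^+)\big]\le\sum_j\langle\Gamma_j^+-\Gamma_{j-1}^+,K\rangle+\sum_j\langle\Gamma_j-\Gamma_j^+,K\rangle .$$

All the matrices $\Gamma_j,\Gamma_j^+$ lie between $0$ and $\mathcal G(K)$. The first sum telescopes in space and is at most $R(K)$. The second telescopes in time, and its total over $2L$ consecutive sweeps is at most $2L\,R(K)$. So it is at most $R(K)$ for one of these sweeps. ∎

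## V. Analysis for arbitrary mixtures

### A. The spinodal transition

We prove the inequalities of Theorem 1. If $\phi(\rho)>0$, a maximizer is a nonzero fixed point. Hence $\rho_{\rm sp}\le\rho_{\rm IT}$.

Let $\rho>\rho_{\rm sp}$. By monotonicity, relaxing from $C$ at $\rho$ gives a fixed point $M\ne0$. By (1) and $g\ge0$, we have $g^*(M)\le R_\rho(M)$.

For $x>0$ we have $h(\sqrt2\,x)>x^2/(1+x)$. Indeed, the difference vanishes at $0$ and has derivative
$$\frac{(3-2\sqrt2)x^2+(2-\sqrt2)x^3}{(1+\sqrt2x)(1+x)^2}>0 .$$
Summing over the eigenvalues of $\alpha\rho M$ gives $f_{\sqrt2\rho}(M)>R_\rho(M)$. Thus $\Phi_{\sqrt2\rho}(M)>0$. Relaxing from $M$ at $\sqrt2\rho$ does not decrease this value, so $\rho_{\rm hys}\le\sqrt2\rho$. ∎

### B. The information-theoretic transition

We prove Theorem 3(a). Put $\varepsilon=4/w$.

Suppose that $(1+\varepsilon)\rho\le\rho_{\rm IT}$. Take the time $t$ given by Lemma 2 with $B_0=0$. By (2),
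$$0\ge\Phi_{(1+\varepsilon)\rho}(Q_t)\ge\Phi_\rho(Q_t)+\varepsilon R_\rho(Q_t)\ge-\frac2wR_\rho(Q_{t_0})+\varepsilon R_\rho(Q_t).$$
Therefore $R_\rho(Q_{t_0+2L})\le R_\rho(Q_t)\le\frac12R_\rho(Q_{t_0})$.

Suppose instead that $\rho'=\rho/(1+\varepsilon)>\rho_{\rm IT}$. A maximizer $M$ of $\Phi_{\rho'}$ satisfies $g^*(M)<f_{\rho'}(M)\le f_\rho(M)/(1+\varepsilon)$. Hence
$$\Phi_\rho(M)-\frac{f_\rho(M)}w>\Big(\frac4{w+4}-\frac1w\Big)f_\rho(M)\ge0 .$$
By Lemma 1 some $P_i$ is nonzero, and $Q_t\succeq P_i$ for all $t$. ∎

### C. The Bayes-optimal error

We prove Theorem 3(b). Put $\eta=2\rho\operatorname{tr}C/w$ and let $M^*$ maximize $\Phi_\rho$. Apply Lemma 1 with $M=M^*$. Apply Lemma 2, with $t_0=0$, to the chain with boundary $M^*$, which dominates Algorithm 1. We obtain matrices $A$ and $B$ with
$$A\preceq Q_{2L}\preceq B,\qquad\Phi_\rho(A),\ \Phi_\rho(B)\ge\phi(\rho)-\eta .$$
The algorithm does not need to know $M^*$, which enters only this comparison.

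By (2),
$$\phi((1-\varepsilon)\rho)\ge\phi(\rho)-\eta-\varepsilon R_\rho(A),\qquad\phi((1+\varepsilon)\rho)\ge\phi(\rho)-\eta+\varepsilon R_\rho(B).$$
Convexity of $\phi$ and monotonicity of $R_\rho$ now give
$$\phi'((1-\varepsilon)\rho)-\frac\eta{\varepsilon\rho}\le\frac{R_\rho(Q_{2L})}\rho\le\phi'((1+\varepsilon)\rho)+\frac\eta{\varepsilon\rho}.$$
Finally, $\eta/(\varepsilon\rho)\le\varepsilon\operatorname{tr}C$ when $w\ge2/\varepsilon^2$. ∎

### D. Order and symmetry of the optimizers

We prove Theorem 5. Fix $\rho\le\rho'$ and put $\tau=w^{-1/2}$. Run Algorithm 1 with $f(M)=f_{\rho'}(M)+\tau\operatorname{tr}M$. As in Section V-C, Lemma 2 bounds its output at time $2L$ above by a matrix $B_w\preceq C$ with
$$\Phi_{\rho'}(B_w)\ge\phi(\rho')-O(\tau).$$

Let $M^*$ be any maximizer of $\Phi_\rho$, and let $v$ be any unit vector. The chain with $f(M)=f_\rho(M)+\tau v^\top Mv$ lies below the previous one. Lemma 1 therefore gives $A\preceq B_w$ with
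$$\Phi_\rho(A)+\tau v^\top Av\ge\phi(\rho)+\tau v^\top M^*v-O(1/w).$$
Since $\Phi_\rho(A)\le\phi(\rho)$, we get $v^\top B_wv\ge v^\top M^*v-O(\tau)$.

The matrix $B_w$ does not depend on $M^*$ or $v$. So any limit point of $B_w$ as $w\to\infty$ maximizes $\Phi_{\rho'}$ and dominates every maximizer of $\Phi_\rho$. The case $\rho'=\rho$ gives a largest maximizer, and the general case shows that it is nondecreasing.

An orthogonal symmetry of the mixture preserves both $\Phi_\rho$ and the order, so it fixes the largest maximizer.

By (2), $R_\rho(M^*)/\rho$ is a subgradient of $\phi$ at $\rho$. Where $\phi$ is differentiable, all maximizers thus have the same value of $R_\rho$. Since $R_\rho$ is strictly increasing, they all equal the largest one. A convex function is differentiable outside a countable set. ∎

## VI. Extremal mixtures

The examples place rare clusters on the coordinate axes. A recoverable axis will be masked by a heavier axis that is only metastable.

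### A. Construction

For each axis $a\le d$ fix a finite set $\Theta_a\subset(0,\infty)$ with $J_a$ elements. Choose a small $s_a>0$ and let $\ell_a=2\log(1/s_a)$. For each $\theta\in\Theta_a$ place two clusters of equal weight at
$$\pm\sqrt{\frac{2\ell_a}{s_a\theta}}\;e_a,\qquad\text{with combined weight}\quad\frac{\theta\,e^{-\ell_a}}{2J_a\ell_a}.$$
Put the remaining weight at the origin. Then $C=\operatorname{diag}(s_a)$. In this section $o(1)$ refers to $\max_as_a\to0$. In this limit $\rho_c\to\infty$.

By reflection symmetry, SE preserves diagonal matrices. Write $M=\operatorname{diag}(s_am_a)$, $\Gamma=\operatorname{diag}(s_a\gamma_a)$ and $\lambda=\alpha\rho^2$. The map $\mathcal G_\rho$ becomes
$$\gamma_a=\frac{\lambda m_a}{1+\alpha\rho s_am_a}.\tag{5}$$
The map $\mathcal M$ approaches the staircase $S_a(\gamma)=\#\{\theta\in\Theta_a:\theta<\gamma\}/J_a$.

**Lemma 3.** *Let $m_a=\mathcal M(\Gamma)_{aa}/s_a$. Uniformly in the other coordinates of $\gamma$:*

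*(i) $m_a=S_a(\gamma_a)+o(1)$ for each fixed $\gamma_a\notin\Theta_a$;*

*(ii) $m_a\le2s_a\gamma_a$ if $\gamma_a\le\frac14\min\Theta_a$ and the origin has weight at least $1/2$.*

*Proof.* (i) We have $\mathcal M(\Gamma)_{aa}=\mathbb E[\mu^{(a)}\hat\mu^{(a)}]$, where the superscript denotes a coordinate. So the pair at $\pm ue_a$ with parameter $\theta$ contributes $J_a^{-1}\,\mathbb E[\hat\mu^{(a)}/u\mid\mu=ue_a]$ to $m_a$. The ratio $\hat\mu^{(a)}/u$ is bounded. Given $\mu=ue_a$, we have $y_a=\sqrt{2\ell_a\gamma_a/\theta}+z_a$.

If $\theta>\gamma_a$, every cluster $k$ on axis $a$ has
$$p_k\Lambda_k\le O\big(e^{-\ell_a+y_a^2/2}\big)\to0$$
in probability. The origin has $p_k\Lambda_k\to1$. So the ratio tends to $0$.

If $\theta<\gamma_a$, the true cluster has $\log(p_k\Lambda_k)=\ell_a(\gamma_a/\theta-1+o(1))\to\infty$ in probability. The terms of the origin and of the other axes have total conditional mean at most $1$. The other clusters on axis $a$ have comparable weights, and their means in the channel are at distance of order $\sqrt{\ell_a}$ from the true mean. So the posterior concentrates on the true cluster, and the ratio tends to $1$.

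(ii) Let $\mathbb E_0$ denote expectation over $y\sim\mathcal N(0,I_d)$. For any mixture,
$$v^\top\mathcal M(\Gamma)v=\mathbb E_0\frac{\big(\sum_kp_k(v^\top\mu_k)\Lambda_k\big)^2}{\sum_kp_k\Lambda_k},\qquad\mathbb E_0\Lambda_k\Lambda_l=e^{\mu_k^\top\Gamma\mu_l}.\tag{6}$$
Here the denominator is at least $1/2$. Let $\xi$ be the product of two independent copies of $\mu^{(a)}$. It is symmetric, $\mathbb E\xi^2=s_a^2$, and $s_a\gamma_a|\xi|\le\ell_a/2$. Thus
$$s_am_a\le2\,\mathbb E[\xi\sinh(s_a\gamma_a\xi)]\le2s_a^3\gamma_ae^{\ell_a/2}=2s_a^2\gamma_a .\qquad∎$$

By monotonicity, the convergence in (i) is uniform away from $\Theta_a$. Call an axis *off* if $m_a=0$, and *on* otherwise. By (ii), an axis that is off stays off. Fix $\eta\in(0,1)$. We need three consequences of Lemma 3 and (5). In the last two, $\lambda$ is bounded.

**(F1)** If $\lambda\ge(1+\eta)\max\Theta_a$ and $m_a\ge1-\eta/4$, then all later iterates have $m_a=1-o(1)$. Indeed, (5) gives $\gamma_a\ge(1+\eta/3)\max\Theta_a$.

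**(F2)** At a diagonal fixed point, an axis that is on has $\gamma_a\ge\min\Theta_a-o(1)$. For smaller positive values, (i) or (ii) contradicts $\gamma_a\le\lambda m_a$.

**(F3)** At a diagonal fixed point,
$$\Phi_\rho(M)=\sum_{a\text{ on}}s_a^2\Big[\int_0^{\gamma_a}S_a-\frac{\gamma_a^2}{2\lambda}+o(1)\Big].\tag{7}$$
To see this, write $\Phi_\rho(M)=f_\rho(M)+g(\Gamma)-\langle M,\Gamma\rangle$ using (1). Then expand $h$ to second order, and integrate $\nabla g=\mathcal M$ one coordinate at a time.

If $\Theta_a=\{\theta\}$, then by (F2) the bracket in (7) is at most $\lambda/2-\theta+o(1)$. In particular,
$$\text{the bracket is at most }-\eta\theta/2+o(1)\quad\text{when }\lambda\le(2-\eta)\theta.\tag{8}$$

### B. Three clusters

Take $d=1$ and $\Theta_1=\{1\}$. By (F1) and (F2), $\alpha\rho_{\rm sp}^2\to1$. By (8), no fixed point has positive free energy when $\lambda\le2-\eta$. Together with Section V-A, this gives $\alpha\rho_{\rm IT}^2\to2$, which completes Theorem 1.

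Now run Algorithm 1 on this mixture at a fixed $\lambda>2w/(w+1)$. If $M_i\ge(1-\eta)s_1$ at all sites $i\ge1$, then
$$\tilde\Gamma_i/s_1\ge(1-\eta-o(1))\,\lambda\,\frac{w+1}{2w}\qquad(i\ge1).$$
For small $\eta$ the right side exceeds $1$ by a fixed margin. By Lemma 3, the bound $M_i\ge(1-\eta)s_1$ is then preserved forever. This proves Theorem 3(c). ∎

### C. Failure of the two-point comparison

Take $\Theta_a=\{\kappa^{a-1}\}$ with $\kappa=(2-\eta)/(1+\eta)$, and $s_a=s^{d+1-a}$ with $s\to0$. There are $2d+1$ clusters. By (F1) for the first axis, $\alpha\rho_{\rm sp}^2\le1+\eta$. So $\alpha\rho_{\rm IT}^2\le2(1+\eta)$ by Theorem 1.

Let $\lambda\le(2-\eta)\kappa^{d-1}$, and relax from $C$. If every axis ends up off, the free energy is zero. Otherwise let $a$ be the last axis that is on.

If $a<d$, then axis $a+1$ is off, so (F1) gives
$$\lambda<(1+\eta)\kappa^a=(2-\eta)\kappa^{a-1}.$$
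If $a=d$, then $\lambda\le(2-\eta)\kappa^{a-1}$ by assumption. In both cases, (8) shows that axis $a$ contributes a negative term of order $s_a^2$ to (7). The earlier axes contribute $o(s_a^2)$, so the free energy is negative.

Hence $\alpha\rho_{\rm two}^2\ge(2-\eta)\kappa^{d-1}$, and $(\rho_{\rm two}/\rho_{\rm IT})^2\ge\kappa^d/2$. Taking $\eta$ small proves Theorem 2(a). ∎

### D. The limit of hysteresis

Take $d=2$, $s_1=s^2$, $s_2=s$, and
$$\Theta_1=\{(1+2\eta)k/J:1\le k\le J\},\qquad\Theta_2=\{1\}.$$

Fix $\lambda>(1+2\eta)(1+1/J)$. Starting from $(m_1,m_2)=(1,0)$, SE decreases to a fixed point with $m_2=0$ and, by (F1), $m_1=1-o(1)$. Its bracket in (7) tends to
$$\frac\lambda2-\frac{(1+2\eta)(1+1/J)}2>0 .$$
Thus $\alpha\rho_{\rm IT}^2\le(1+2\eta)(1+1/J)+o(1)$.

We claim that after any sequence of relaxations from $C$, either $m_2=1-o(1)$ or axis 1 is off. A relaxation with $\lambda\ge1+\eta$ preserves both alternatives, the first by (F1).

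A relaxation with $\lambda<1+\eta$ turns axis 1 off. Indeed, $S_1(\gamma)\le\gamma/(1+2\eta)$, so the resulting fixed point satisfies
$$\gamma_1\le\lambda m_1\le\frac{1+\eta}{1+2\eta}\,\gamma_1+o(1).$$
By (F2) this is impossible if axis 1 is on. The claim follows.

Suppose the last relaxation has $\lambda\le2-\eta$. If axis 2 is on, its negative term (8) dominates (7). If it is off, the claim shows that both axes are off. So $\alpha\rho_{\rm hys}^2\ge2-\eta$. Taking $\eta$ small and $J$ large proves Theorem 2(b). ∎

## VII. Conclusion

For general centered mixtures, comparing the informative and uninformative fixed points can misplace the information-theoretic threshold by a factor exponential in the number of clusters. The spinodal nevertheless determines the threshold within a factor $\sqrt2$, and the large-$r$ ratio computed in [1] is the largest possible. Hysteresis does not improve this factor in the worst case.

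A coupled chain removes the factor. Its size depends only on the desired accuracy, and this gives a polynomial-time test for a hard phase when the weights are at least inverse polynomial. The polynomial dependence on the inverse smallest weight comes from estimating $\mathcal M$ by sampling. We leave open whether it can be made logarithmic.

## Appendix: Computing the threshold

We prove Theorem 4. Rescale so that $\|C\|=1$, and put $b=1/\min_kp_k$. Since $p_k\mu_k\mu_k^\top\preceq C$, we have
$$|\mu_k|^2\le\mu_k^\top C^{-1}\mu_k\le b .$$
Also $d<r\le b$. Let $\varepsilon=4/w\le1$. We build a test for values $\rho\le\rho_c/(1+\varepsilon)$.

**Nonzero fixed profiles are not small.** In (6) take $\Gamma=\gamma I$ with $\gamma\le b^{-2}$. By Jensen's inequality and centering, the denominator is at least $e^{-\gamma b/2}$. In the numerator use $|e^x-1-x|\le x^2$ for $|x|\le1$. For a unit vector $v$, this gives
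$$v^\top\mathcal M(\gamma I)v\le e^{\gamma b/2}\big(\gamma|Cv|^2+\gamma^2b^2\big)\le\gamma e^{2\gamma b^2}.\tag{9}$$

Let $P$ be a nonzero fixed profile and $q=\max_i\|P_i\|$. Then $\tilde\Gamma_i\preceq\alpha\rho^2qI\preceq(1+\varepsilon)^{-2}qI$. If $q<q_0:=\varepsilon/(2b^2)$, then (9) gives $q\le qe^\varepsilon/(1+\varepsilon)^2<q$, a contradiction. By Section V-B,
$$\rho>(1+\varepsilon)\rho_{\rm IT}\quad\Longrightarrow\quad\|Q_t\|\ge q_0\ \text{ for all }t.\tag{10}$$

Moreover, (9) and $\mathcal M\preceq I$ give $\|\mathcal M(\gamma I)\|\le8b^2\gamma$ for all $\gamma$. Hence $\rho_{\rm IT}\ge\rho_{\rm sp}\ge\rho_c/(3b)$.

**Sampling.** Fix $\delta\in(0,1)$. Estimate $\mathcal M(\Gamma)$ by averaging $N$ independent copies of $\hat\mu\hat\mu^\top$ and adding $\delta C/2$. We have $|C^{-1/2}\hat\mu|^2\le b$. By Chebyshev's inequality in the Frobenius norm, the estimate lies between $\mathcal M(\Gamma)$ and $\mathcal M(\Gamma)+\delta C$, except with probability $4b^2/(N\delta^2)$.

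Suppose that all estimates satisfy these bounds. By monotonicity, the sampled chain lies above the exact chain. It also lies below the *biased chain*, which uses $\mathcal M+\delta C$ and starts from $(1+\delta)C$.

**Decay of the biased chain.** The biased chain corresponds to $g_\delta(\Gamma)=g(\Gamma)+\delta\langle C,\Gamma\rangle$. The proof of Lemma 2 applies to it unchanged, and $g_\delta^*(0)=0$.

Suppose that $\rho'=(1+\varepsilon)\rho\le\rho_{\rm IT}$, and put $\bar R=R_\rho(2C)$. Any output $Q$ of the biased chain satisfies $0\preceq Q-\delta C\preceq C$ and $\mathcal G_{\rho'}(Q)\preceq4\mathcal G_\rho(2C)$. Therefore
$$g_\delta^*(Q)=g^*(Q-\delta C)\ge f_{\rho'}(Q-\delta C)\ge f_{\rho'}(Q)-2\delta\bar R\ge f_\rho(Q)+\varepsilon R_\rho(Q)-2\delta\bar R .$$
With Lemma 2, this gives
$$R_\rho(Q_{t+2L})\le\tfrac12R_\rho(Q_t)+2\delta\bar R/\varepsilon .$$
The eigenvalue formula for $R_\rho$ shows that $\|Q\|^2\le4d\,R_\rho(Q)/\bar R$ when $\|Q\|\le2$. Hence
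$$\|Q_{2Lk}\|^2\le4d\,(2^{-k}+4\delta/\varepsilon).\tag{11}$$
Choose $k=O(\log(b/\varepsilon))$ and an inverse polynomial $\delta$ so that the right side is less than $q_0^2$.

**The test.** Run the sampled chain for $2Lk$ sweeps. Say that it *survives* if its output has norm at least $q_0$. This takes $O(\varepsilon^{-4}\log(b/\varepsilon))$ estimates of $\mathcal M$. By (11), survival implies $\rho>\rho_{\rm IT}/(1+\varepsilon)$. By (10), failure to survive implies $\rho\le(1+\varepsilon)\rho_{\rm IT}$.

Test the values $\rho_c(1+\varepsilon)^{-j}$ for $j\ge1$, down to the first one below $\rho_c/(6b)$. That last value does not survive. Return the smallest value that survives, or $\rho_c$ if none does. The result $\hat\rho$ satisfies
$$\rho_{\rm IT}/(1+\varepsilon)\le\hat\rho\le(1+\varepsilon)^2\rho_{\rm IT}.$$
The total number of estimates is polynomial in $b$ and $1/\varepsilon$. A polynomial $N$ therefore makes all of them accurate with probability at least $2/3$. Decreasing $\varepsilon$ by a constant factor proves the theorem. ∎
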